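# Explicit Conjugate Gradient Schemes for Bicriteria Optimization: A Classification and a Sharp Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bicriteria Polak–Ribière–Polyak method of Elboulqe and El Maghri (B-MPRP) obtains the weight of the two gradients from one linear equation. We ask which conjugate gradient schemes share this feature and when their weights are stable. The continuous three-term rules that have it, satisfy the sufficient descent identity and reduce to linear conjugate gradients are parametrized by one affine function $\eta$. B-MPRP is the case $\eta=1$.

For constant $\eta\in\,]0,2[$, we study these schemes near a Pareto point with nonzero gradients at which the second-order sufficient condition holds. Let $\tau$ be the steplength relative to the exact step of a quadratic model. If $\tau$ stays in a compact subset of $]\eta/(1+\eta),2[$, then iterates and weights converge linearly from all nearby starting points. If it stays in a compact subset of $]0,\eta/(1+\eta)[$, and the curvatures of the criteria differ along a principal direction, then the weights reach $0$ or $1$ from an open set of nearby starting points. For $\eta\ge1/2$ the limit is then not Pareto critical.

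Finally, one nonconstant $\eta$ avoids this instability. With Armijo-like steps, it is globally convergent under the standard assumptions, and linearly convergent whenever the iterates tend to a Pareto point of the above kind.

**Keywords.** Multicriteria optimization, Pareto critical point, Three-term conjugate gradient method, Line search, Stability, Linear convergence.

## 1 Introduction

Consider the bicriteria problem

$$(P)\quad \min_{x\in\mathbb R^n}\big(F_1(x),F_2(x)\big),$$

where $n\ge2$ and $F_1,F_2$ have continuous gradients $g_1,g_2$. A point $x$ is *Pareto critical* if the segment $[g_1(x),g_2(x)]$ contains $0$. At any other point, some direction decreases both criteria.

Descent methods for (P) go back to Mukai [10] and to Fliege and Svaiter [4]. Conjugate gradient (CG) versions were introduced by Lucambio Pérez and Prudente [8], who recently settled the convergence of the Fletcher–Reeves and Dai–Yuan variants under Wolfe conditions [9]. A three-term version is given in [7]. These methods replace the gradient by the least-norm element of the segment, which depends on the current point alone.

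Elboulqe and El Maghri [3] proceed differently. They insert $g^k=\lambda_kg_1(x^k)+(1-\lambda_k)g_2(x^k)$ into the three-term formula of Zhang, Zhou and Li [14],

$$d^k=-g^k+\frac{\langle g^k,y^{k-1}\rangle d^{k-1}-\langle g^k,d^{k-1}\rangle y^{k-1}}{\|g^{k-1}\|^2},\qquad y^{k-1}=g^k-g^{k-1},\tag{1}$$

and only then choose $\lambda_k$, so that $d^k$ decreases both criteria. A cancellation makes the equation for $\lambda_k$ linear, and descent holds for every line search. The same authors give an explicit spectral Fletcher–Reeves method in [2].

The weight now inherits the memory of the CG recursion and has a dynamics of its own. *Which schemes enjoy this cancellation, and for which stepsizes do their weights settle down?* To our knowledge this has not been studied. We obtain three answers.

1. Under conditions (C1)–(C4) below, the cancellation forces (1) with $y^{k-1}=g^k-\eta(g^k)g^{k-1}$, where $\eta$ is affine (Theorem 2.1).
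2. Near a regular compromise point (Section 2.2), and for constant $\eta\in\,]0,2[$, each iteration multiplies the error in the weight by about $\eta(1-1/\tau)$, where $\tau$ is the relative steplength. This yields the sharp threshold $\tau=\eta/(1+\eta)$ (Theorems 2.2 and 2.3). For B-MPRP it is half of the exact step.
3. Taking for $y^{k-1}$ the component of $g^k$ orthogonal to $g^{k-1}$ gives another explicit scheme. It converges globally under the assumptions and line search of [3], and linearly if its limit is a regular compromise point (Theorem 2.4).

The threshold has no scalar counterpart: for one uniformly convex criterion, (1) converges linearly under Armijo or Wolfe steps [6, 14]. For two criteria, even the exact line search can fall below it. Section 3 gives curvature conditions under which the unmodified algorithm of [3] converges locally at a linear rate. It also shows that some condition is needed, so that the global convergence theorem stated in [3] does not hold in general.

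## 2 Explicit conjugate gradient methods

Throughout, $u=g_1-g_2$, and a superscript $k$ on a function denotes its value at $x^k$.

### 2.1 The explicit descent schemes

Fix the previous aggregated gradient $h\ne0$ and the previous direction $d$. A *rule* is a continuous map $D:\mathbb R^n\to\mathbb R^n$ assigning a direction to the new aggregated gradient $g$. We require the following.

- **(C1)** $\langle g,D(g)\rangle=-\|g\|^2$ for all $g$.
- **(C2)** The function $\lambda\mapsto\langle v,D(g+\lambda v)\rangle$ is affine for all $g,v$.
- **(C3)** $D(g)\in\operatorname{span}\{g,h,d\}$ for all $g$.
- **(C4)** $D(g)=-g+\|g\|^2d/\|h\|^2$ whenever $g$ is orthogonal to $h$ and $d$.

Conditions (C1) and (C2) are the descent identity and the cancellation used in [3]. Conditions (C3) and (C4) say that $D$ is a three-term extension of linear CG.

**Theorem 2.1** *A rule satisfies (C1)–(C4) if and only if, for some affine function $\eta:\mathbb R^n\to\mathbb R$, it equals*

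$$D_\eta(g)=-g+\frac{\langle g,y\rangle d-\langle g,d\rangle y}{\|h\|^2},\qquad y=g-\eta(g)h.\tag{2}$$

**Proof** Put $Jg=\langle g,h\rangle d-\langle g,d\rangle h$. Then $D_\eta(g)=D_0(g)-\eta(g)Jg/\|h\|^2$ is a polynomial map of degree at most two, and it clearly satisfies (C1), (C3) and (C4). By (C1), its quadratic part $Q$ satisfies $\langle v,Q(v)\rangle=0$, which gives (C2).

Conversely, we first show that (C2) forces degree at most two. This is the prolongation argument for generalized Killing equations (cf. [12]). If $D$ is smooth, then $\langle v,D''(g)[v,v]\rangle=0$, and hence

$$\langle v,D'''(g)[v,v,z]\rangle=0\quad\text{for all }v,z.$$

In particular $\langle v,D'''(g)[v,v,v]\rangle=0$. Differentiating this in $v$ along $z$ gives $\langle z,D'''(g)[v,v,v]\rangle=0$, so $D'''=0$. Mollification preserves (C2), so the conclusion extends to continuous $D$ by passing to the limit.

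Now let $G=D-D_0$ and $E=\operatorname{span}\{h,d\}$. Decompose $g=g_E+g_\perp$ and $G=G_E+G_\perp$ along $E\oplus E^\perp$. By (C3), $G_\perp$ is a multiple of $g_\perp$. By (C4), $G$ vanishes when $g_E=0$. Thus $G_\perp$ is bilinear in $(g_E,g_\perp)$, and $G_E$ has degree at most one in $g_\perp$. Condition (C1) reads

$$\langle g_E,G_E\rangle+\langle g_\perp,G_\perp\rangle=0.$$

The second term is the whole part of degree two in $g_\perp$, so it vanishes. Therefore $G_\perp=0$.

If $\dim E=1$, then $G=0$. Otherwise, in orthonormal coordinates $(z_1,z_2)$ of $E$, we have $z_1G_1+z_2G_2=0$. Hence $G$ is an affine function times $(-z_2,z_1)$, and this vector is a nonzero constant multiple of $Jg$. □

The choice $\eta=1$ gives (1), and $\eta=0$ gives the spectral Fletcher–Reeves direction of [15]. The rules (2) have the general three-term form of [11]. The content of the theorem is that explicitness leaves no others.

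**Algorithm pseudocode**

- **Step 0.** Choose $x^0$ and put $k=0$.
- **Step 1.** Let $D(g)=-g$ if $k=0$. Otherwise let $D=D_\eta$ with $(h,d)=(g^{k-1},d^{k-1})$. Compute
$$a_k=\langle u^k,D(g_2^k)-D(g_1^k)\rangle,\qquad b_k=-\langle u^k,D(g_2^k)\rangle.$$
Let $\lambda_k$ be a global minimizer of $f_k(\lambda)=\frac12a_k\lambda^2+b_k\lambda$ on $[0,1]$, as given in closed form in [3, (11)]. Put $g^k=g_2^k+\lambda_ku^k$ and $d^k=D(g^k)$.
- **Step 2.** If $g^k=0$, stop: $x^k$ is Pareto critical.
- **Step 3.** Choose $t_k>0$, set $x^{k+1}=x^k+t_kd^k$, increase $k$ and return to Step 1.

B-MPRP is the case $\eta=1$ with the Armijo-like rule

$$t_k=\max\big\{t\in\{1,\tfrac12,\tfrac14,\dots\}:\ F_i(x^k+td^k)<F_i(x^k)-\rho t^2\|d^k\|^2,\ i=1,2\big\},\tag{3}$$

where $\rho>0$ is fixed. A run that stops is regarded as convergent.

**Proposition 2.1** *For every $\gamma\in[g_1^k,g_2^k]$,*

$$\langle\gamma,d^k\rangle\le\langle g^k,d^k\rangle=-\|g^k\|^2,\tag{4}$$

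*with equality if $0<\lambda_k<1$. Moreover, with $y^k=g^{k+1}-\eta(g^{k+1})g^k$,*

$$\|d^{k+1}\|^2\le\|g^{k+1}\|^2\Big(1+\frac{\|y^k\|^2\|d^k\|^2}{\|g^k\|^4}\Big).\tag{5}$$

**Proof** By (C2), $f_k'(\lambda_k)=-\langle u^k,d^k\rangle$. As in [3], the optimality condition for $\lambda_k$ and (C1) give (4). The matrix $dy^\top-yd^\top$ is skew-symmetric with norm at most $\|d\|\|y\|$, which gives (5). □

### 2.2 Relative steplength and the weight recursion

Let $F_1,F_2$ be $C^2$ near a Pareto critical point $x^*$ at which both gradients are nonzero. There is a unique $\lambda^*\in\,]0,1[$ with $g_2(x^*)+\lambda^*u(x^*)=0$. Put

$$H_i=\nabla^2F_i(x^*),\qquad H=\lambda^*H_1+(1-\lambda^*)H_2,\qquad T=u(x^*)^\perp,$$

and let $P$ be the orthogonal projector onto $T$. We call $x^*$ a *regular compromise point* if $H$ is positive definite on $T$. We fix such a point and define the *relative steplength*

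$$\tau_k=\frac{t_k\langle Hd^k,d^k\rangle}{\|g^k\|^2}.$$

For quadratic criteria and $0<\lambda_k<1$, this is the ratio of $t_k$ to the step minimizing $\lambda^*F_1+(1-\lambda^*)F_2$ along $d^k$.

Near $x^*$, let $e=u/\|u\|$ and write

$$g_1=p+\ell_1e,\qquad g_2=p-\ell_2e,\qquad p\perp e.$$

These functions are $C^1$, and $\ell_i\ge\ell>0$ near $x^*$ because $\ell_i(x^*)=\|g_i(x^*)\|$. Thus $p$ is the least-norm element of $[g_1,g_2]$, and it vanishes exactly at the critical points. Since $p=(I-ee^\top)(g_2+\lambda^*u)$, we have

$$p'(x^*)=PH,\qquad e'(x^*)=P(H_1-H_2)/\|u(x^*)\|.\tag{6}$$

The error in the weight is the number $s_k$ defined by

$$g^k=p^k+s_ke^k,\qquad\text{so that}\qquad \lambda_k=(s_k+\ell_2^k)/\|u^k\|.\tag{7}$$

If $x^0$ is near $x^*$, then $s_0=0$. We also use

$$V=\langle p,\hat H^{-1}p\rangle\asymp\|p\|^2,\qquad \hat H=PHP+I-P.$$

When studying one iteration, we drop the index $k$, mark index $k+1$ by $+$, and put

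$$h=g^k\neq0,\qquad N=\|h\|^2=\|p\|^2+s^2,\qquad\sigma=t\|d\|,\qquad w=-\langle p,d\rangle/N.$$

The letters $c,C$ denote positive constants independent of the iteration. The symbols $O$, $o$ and $\asymp$ are uniform as $x^k\to x^*$.

**Lemma 2.1** *Let $x^k$ be close to $x^*$.*

*(i) We have $p\ne0$ and $w=1+s\langle e,d\rangle/N\ge1$. If $0<\lambda_k<1$, then $\langle e,d\rangle=0$ and $w=1$. In all cases, $d=Pd+o(\|d\|)$ and $\sigma\|d\|\asymp\tau N$.*

*(ii) If $\tau\le2$, then*

$$\sigma\le C\|p\|/w,\qquad V^+\le V-c(2-\tau)\sigma^2+o(\|p\|^2).\tag{8}$$

*(iii) If $\tau\le2$, then $s^+$ minimizes on $[-\ell_2^+,\ell_1^+]$ a primitive $\Phi$ of*

$$\phi(\zeta):=-\langle e^+,D_\eta(p^++\zeta e^+)\rangle=(1-B)\zeta+\eta(p^++\zeta e^+)X-Y.\tag{9}$$

*Here, with $s'=\langle e^+,h\rangle$, $m=\langle p^+,h\rangle$ and $\delta=\langle e^+,d\rangle$,*

$$B=-\frac{\langle p^+,d\rangle}N,\qquad X=Bs'+\frac{\delta m}N,\qquad Y=\frac{\delta\|p^+\|^2}N.$$

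*These quantities satisfy*

$$B=w-\tau+o(1),\qquad X=Bs+O(w\|p\|^2),\qquad Y=O(w\|p\|^2).\tag{10}$$

**Proof** (i) The first two assertions follow from (4), since $p$ lies in the segment. If $\lambda_k\in\{0,1\}$, then $|s|\ge\ell$. So in all cases

$$|\langle e,d\rangle|\le wN/\ell\le\|p\|\|d\|/\ell.\tag{11}$$

Hence $d=Pd+o(\|d\|)$ and $\langle Hd,d\rangle\asymp\|d\|^2$, which gives $\sigma\|d\|\asymp\tau N$.

(ii) By (i), $\sigma\le CN/\|d\|\le C\|p\|/w$. By (6), $p^+=p+t\hat Hd+o(\sigma)$. Therefore

$$V^+=V-(2w-\tau)tN+o(\|p\|^2).$$

Finally, $w\ge1$ and $tN=t^2\langle Hd,d\rangle/\tau\ge c\sigma^2$.

(iii) For $g=p^++\zeta e^+$ and $y=g-\eta h$, with $\eta=\eta(g)$, we have

$$\langle g,y\rangle=\|p^+\|^2-\eta m+\zeta(\zeta-\eta s'),\qquad\langle g,d\rangle=-BN+\zeta\delta,\qquad\langle e^+,y\rangle=\zeta-\eta s'.$$

Substitution in (2) gives (9). The change of variable (7) turns $f_{k+1}$ into a primitive of $\phi$.

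Next, $\langle p^+-p,d\rangle=\tau N+o(N)$, which is the estimate for $B$. By (11), $\delta=\langle e,d\rangle+O(\sigma\|d\|)=O(wN)$. Moreover,

$$\begin{aligned}s'&=s+\langle e^+-e,p\rangle-\tfrac s2\|e^+-e\|^2=s+O(\|p\|^2),\\ m&=\langle p^+,p\rangle+s\langle p^+,e-e^+\rangle=\|p\|^2+O(\sigma\|p\|).\end{aligned}\tag{12}$$

The estimates for $X$ and $Y$ follow. □

For constant $\eta$ and interior weights, (9) says that $s^+\approx\eta(1-1/\tau)s$. To see which $\tau$ the rule (3) produces, define for unit vectors $v\in T$ and $\rho\ge0$

$$\kappa_i(v)=\langle H_iv,v\rangle,\qquad\kappa(v)=\langle Hv,v\rangle,\qquad\vartheta_\rho(v)=\frac{\kappa(v)}{\max_i\kappa_i(v)+2\rho}.$$

Note that $0<\vartheta_\rho\le1$, and $\vartheta_\rho<1$ if $\rho>0$.

**Lemma 2.2** *Let $t$ be given by (3), and let $v=Pd/\|Pd\|$. As $x^k\to x^*$ and $\sigma\to0$, either $t=1$ or $\tau\ge\vartheta_\rho(v)-o(1)$. In both cases $\tau\ge c$. If $0<\lambda_k<1$, then also $\tau\le2\vartheta_\rho(v)+o(1)$.*

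**Proof** Put $\omega=t\|d\|^2/N$, so that $\tau=\omega(\kappa(v)+o(1))$. The expansion

$$F_i(x+td)-F_i(x)=t\langle g_i,d\rangle+\tfrac12t^2\|d\|^2(\kappa_i(v)+o(1))$$

holds, and it also holds with $2t$ in place of $t$. If $t=1$, then $\omega\ge1$ by (4). Otherwise $2t$ was rejected, and (4) gives $\omega(\max_i\kappa_i(v)+2\rho+o(1))\ge1$. Acceptance of $t$ gives

$$\omega\big(\kappa_i(v)+2\rho+o(1)\big)<2\quad\text{whenever }\langle g_i,d\rangle=-N.\tag{13}$$

This applies to at least one index, and to both if $0<\lambda_k<1$. □

### 2.3 Convergence analysis for constant $\eta$

In the next two theorems, the conditions on the steps are required only while $x^k$ lies in some fixed neighbourhood of $x^*$.

**Theorem 2.2** *Let $\eta\in\,]0,2[$ be constant, let $\eta/(1+\eta)<\tau_-\le\tau_+<2$, and let $\bar t>0$. Suppose that, whenever $0<\lambda_k<1$,*

$$\tau_k\le\tau_+\qquad\text{and}\qquad\big(\tau_k\ge\tau_-\ \text{ or }\ t_k\ge\bar t\,\big).$$

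*Then there are $C>0$ and $q<1$ such that every run started close enough to $x^*$ satisfies*

$$0<\lambda_k<1,\qquad\|g^k\|\le Cq^k\|g^0\|\qquad\text{for all }k.$$

*Moreover, $(x^k,\lambda_k)$ converges R-linearly to a Pareto critical point and its multiplier.*

**Proof** Consider an iteration with $\|x^k-x^*\|\le\varepsilon$ and $\|g^k\|\le\varepsilon$, where $\varepsilon$ is small. Its weight is interior, so $w=1$. Since $\|d\|\ge\|h\|$, both alternatives give $\tau\ge c$. By (9) and (10), $\Phi$ is strictly convex and the root of $\phi$ is $O(\|h\|)$. Hence this root is interior, and

$$s^+=\big(\eta(1-1/\tau)+o(1)\big)s+O(\|p\|^2).$$

We have $q_0:=\max_{\tau_-\le\tau\le2}\eta|1-1/\tau|<1$. If instead $t\ge\bar t$, then $|s^+|\le C\|h\|\le C\sigma/\bar t$. In either case,

$$(s^+)^2\le q_0^2s^2+C\sigma^2+o(N).\tag{14}$$

Put $\xi^2=(\sigma^2+s^2)/N$ and $W=V+c_0s^2\asymp N$. For a small fixed $c_0>0$, (8) and (14) give

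$$W^+\le\big(1-c\xi^2+o(1)\big)W.\tag{15}$$

It remains to show that $\xi$ is not small on average. We use a product estimate in the spirit of Gilbert and Nocedal [5]. Let $r=\|d\|/\|h\|\ge1$. Lemma 2.1(i) gives $1/r\le C\xi$. By (14),

$$\|y\|\le|1-\eta|\|h\|+\|p^+-p\|+|s|+|s^+|\le\big(|1-\eta|+C\xi+o(1)\big)\|h\|.$$

Inequality (5) gives $r^+\le1+r\|y\|/\|h\|$, so

$$r^+/r\le|1-\eta|+C\xi+o(1).$$

Suppose that iterations $0,\dots,K-1$ are of the kind considered and that $g^K\ne0$. Since $r_0=1$ and $\log z\le z-1$,

$$0\le\log r_K\le\sum_{k<K}\big(|1-\eta|-1+C\xi_k+o(1)\big).$$

For small $\varepsilon$, this gives $\sum_{k<K}\xi_k\ge cK$, and hence $\sum_{k<K}\xi_k^2\ge c^2K$. After decreasing $\varepsilon$, (15) yields $\|g^K\|\le Cq^K\|g^0\|$, with $C$ and $q<1$ independent of $K$ and of the run. This is also true if $g^K=0$.

The same bound holds at the earlier indices, so (8) gives $\|x^K-x^0\|\le C\|g^0\|$. Since $g^0=p(x^0)\to0$ as $x^0\to x^*$, iteration $K$ is again of the kind considered, and the induction closes. The last assertion follows from $\sigma_k\le C\|g^k\|$ and (7). □

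Below the threshold, the error in the weight is amplified. Although it is zero initially, the following condition ensures that it is excited.

**(N)** There is a unit vector $v\in T$ with $PHv=\kappa(v)v$ and $\kappa_1(v)\ne\kappa_2(v)$.

For such a vector, put

$$\Omega_\varepsilon(v)=\Big\{x:\ \|x-x^*\|<\varepsilon,\ \ p(x)\ne0,\ \ \Big\|\frac{p(x)}{\|p(x)\|}-v\Big\|<\varepsilon\Big\}.$$

This set is open. By (6), it contains $x^*+\theta v$ for all small $\theta>0$.

**Theorem 2.3** *Let $\eta>0$ be constant, let $0<\tau_-\le\tau_+<\eta/(1+\eta)$, and assume (N). For small $\varepsilon$ and every $x^0\in\Omega_\varepsilon(v)$, the following hold.*

*(i) If $\tau_k\in[\tau_-,\tau_+]$ whenever $0<\lambda_k<1$, then $\lambda_k\in\{0,1\}$ for some $k$.*

*(ii) Suppose that $\tau_k\in[\tau_-,\tau_+]$ for all values of the weight, and that*

$$|\ell_1-\ell_2|<2\eta\max\{\ell_1,\ell_2\}\quad\text{at }x^*,\tag{16}$$

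*which is automatic for $\eta\ge1/2$. Then the run is infinite, $\lambda_k$ eventually alternates between $0$ and $1$, and $x^k$ converges to a point that is not Pareto critical.*

**Proof** We prove (ii) in three steps and then deduce (i).

*First step: amplification.* Choose $\bar\tau\in\,]\tau_+,1[$ and $\eta_0\in\,]0,\eta[$ such that $(1-\bar\tau)(1+\eta_0)>1$ and (16) holds with $\eta_0$. Fix

$$1<\Gamma<(1-\bar\tau)(1+\eta_0),\qquad Q=\frac{\eta_0(1-\bar\tau)}{\bar\tau}>1,\qquad\alpha=\frac{\eta_0}{1+\eta_0}.$$

Near $x^*$, (10) gives $B\ge(1-\bar\tau)w$. It follows from (9) and (10) that there is a constant $M$ for which

$$|s|\ge MV>0\tag{17}$$

implies $\phi(\zeta)=(1-B)\zeta+\eta'Bs$ for some number $\eta'\ge\eta_0$. Assume (17). We claim that

$$ss^+<0,\qquad|s^+|\ge\min\{Q|s|,\ell\}.\tag{18}$$

If $B<1$, then $s^+$ is the projection of $-\eta'Bs/(1-B)$ onto $[-\ell_2^+,\ell_1^+]$, and (18) follows.

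If $B\ge1$, then $w>1$, so $s\in\{\ell_1,-\ell_2\}$. The function $\Phi$ is concave, and

$$\Phi(\ell_1^+)-\Phi(-\ell_2^+)=(\ell_1^++\ell_2^+)\Big[\tfrac12(B-1)(\ell_2^+-\ell_1^+)+\eta'Bs\Big].$$

By (16), the bracket has the sign of $s$ near $x^*$. Thus $s^+$ is the opposite endpoint, and (18) holds again.

By (8), $V^+\le(1+o(1))V$. Hence (18) shows that, near $x^*$, the run does not stop and (17) is preserved.

Since $\langle e^+,d^+\rangle=-\phi(s^+)$, the weighted arithmetic–geometric mean inequality gives

$$1+\frac{\langle e^+,d^+\rangle}{s^+}=B\Big(1+\eta'\frac{|s|}{|s^+|}\Big)\ge(1-\bar\tau)(1+\eta_0)\,w\,\Big(\frac{|s|}{|s^+|}\Big)^{\alpha}.$$

If the new weight is interior, the left side equals $w^+=1$. Otherwise $|s^+|\ge\ell$, and the left side is at most $w^+N^+/(s^+)^2=(1+o(1))w^+$. Consequently, in a small fixed ball around $x^*$,

$$w^+|s^+|^\alpha\ge\Gamma\,w|s|^\alpha,\qquad V^+\le\Gamma^{1/2}V.\tag{19}$$

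*Second step: the limit.* Suppose that (17) holds at an index $j$. As long as the iterates remain in this ball, (19) and the boundedness of $s$ give

$$w_{j+i}\ge c\,\Gamma^i\|p^j\|^{2\alpha},\qquad\|p^{j+i}\|\le C\,\Gamma^{i/4}\|p^j\|.$$

Using (8) and $1/w\le1/\sqrt w$, we obtain

$$\sigma_{j+i}\le C\,\Gamma^{-i/4}\|p^j\|^{1-\alpha}.$$

If $x^j$ is close enough to $x^*$, the iterates therefore never leave the ball, and they converge.

Furthermore, for $k\ge j$ we have $p^k\ne0$ and $\|p^{k+1}\|\ge(1-C/w_k)\|p^k\|$, while $\sum1/w_k<\infty$. Hence $\lim p^k\ne0$, and the limit is not critical. Since $w_k\to\infty$, the weights are eventually endpoints, and they alternate by (18).

*Third step: excitation.* It remains to reach (17) in a bounded number of iterations. Take any sequence of runs with $x^0\to x^*$ and $p^0/\|p^0\|\to v$. We show by induction on $k$ that, along a subsequence, $\lambda_k$ is interior, $p^k\neq0$, and

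$$x^k\to x^*,\qquad\frac{p^k}{\|p^k\|}\to v,\qquad\frac{d^k}{\|p^k\|}\to-v,\qquad\frac{s_k}{\|p^k\|^2}\to\chi z_k,\tag{20}$$

where $z_k\in\mathbb R$ and

$$\chi=\frac{\kappa_1(v)-\kappa_2(v)}{\kappa(v)\|u(x^*)\|}\ne0.$$

This holds at $k=0$ with $z_0=0$. Assume it at $k$, and pass to a subsequence on which $\tau_k\to\tau$. Then $N/\|p\|^2\to1$, $t\to\tau/\kappa(v)$ and $B\to1-\tau$. By (6),

$$\frac{p^+}{\|p\|}\to(1-\tau)v,\qquad\frac{\langle e^+-e,v\rangle}{\|p\|}\to-\tau\chi.$$

Thus $\delta/N\to\tau\chi$. By (12), $s'/\|p\|^2\to\chi(z_k-\tau)$ and $m/\|p\|^2\to1-\tau$. Therefore

$$X/\|p\|^2\to(1-\tau)\chi z_k,\qquad Y/\|p\|^2\to\tau(1-\tau)^2\chi.$$

By (9), the new weight is interior, and the last limit in (20) holds with

$$z_{k+1}=1-M_kz_k,\qquad M_k=\frac{\eta}{\tau(1-\tau)}>1+\eta.$$

After division by $\|p\|$, the vectors $g^+,h,d$ all tend to multiples of $v$. Hence (2) gives $d^+/\|p^+\|\to-v$, which completes the induction.

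Now $z_1=1$, and $z_k\ge1$ implies

$$z_{k+2}=1+M_{k+1}(M_kz_k-1)\ge(1+\eta)z_k.$$

Fix $i$ with $(1+\eta)^i|\chi|>M\|\hat H^{-1}\|$, and let $j=2i+1$. Since the sequence of runs was arbitrary, (17) holds at index $j$ for all $x^0\in\Omega_\varepsilon(v)$ once $\varepsilon$ is small. Also $x^j\to x^*$ uniformly as $\varepsilon\to0$. This proves (ii).

For (i), suppose that all the weights are interior. Then $w=1$ and $B<1$ throughout, so the three steps apply without (16). They give $w_k\to\infty$, a contradiction. □

### 2.4 The orthogonal scheme

Theorem 2.1 also allows nonconstant $\eta$. We call *orthogonal scheme* the choice

$$\eta(g)=\langle g,h\rangle/\|h\|^2.$$

It is the only affine $\eta$ for which $y=0$ at $g=h$, as for $\eta=1$, and $\|y\|\le\|g\|$ for all $g$, as for $\eta=0$. Indeed, these properties make $g\mapsto y$ a linear projection of norm one with kernel $\mathbb Rh$, hence an orthogonal projection.

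Rescalings of the previous gradient are familiar in scalar CG methods [13], and we claim no novelty for the scalar formula. We use the assumptions of [3]:

- **(A1)** The set $\mathcal L=\{x:F_i(x)\le F_i(x^0),\ i=1,2\}$ is bounded.
- **(A2)** Both gradients are $L$-Lipschitz on an open set containing $\mathcal L$.

**Theorem 2.4** *Assume (A1) and (A2), and consider an infinite run of the orthogonal scheme with the steps (3), for any $\rho>0$.*

*(i) We have $\liminf_{k\to\infty}\|g^k\|=0$.*

*(ii) If $x^k$ converges to a regular compromise point $x^*$, then $(x^k,\lambda_k,g^k)\to(x^*,\lambda^*,0)$ R-linearly.*

*(iii) If both criteria are $C^2$ and strongly convex, then $x^k$ converges to a Pareto optimum. The convergence is R-linear if the limit minimizes neither criterion.*

**Proof** Let $\psi_k$ be the angle between $g^k$ and $g^{k+1}$. Inequality (5) becomes

$$\frac{\|d^{k+1}\|^2}{\|g^{k+1}\|^4}\le\frac1{\|g^{k+1}\|^2}+\sin^2\psi_k\,\frac{\|d^k\|^2}{\|g^k\|^4}.\tag{21}$$

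(i) We follow the classical Fletcher–Reeves argument [1, 15]. By (3) and (A1), $\sum\sigma_k^2<\infty$. For large $k$, the segment $[x^k,x^k+2t_kd^k]$ thus lies in the open set of (A2).

If $t_k<1$, the rejection of $2t_k$ and (4) give $t_k\|d^k\|^2\ge\|g^k\|^2/(L+2\rho)$. If $t_k=1$, then $t_k\|d^k\|^2\ge\|g^k\|^2$. In both cases $\sigma_k\ge c\|g^k\|^2/\|d^k\|$. If $\inf\|g^k\|>0$, then (21) gives $\sigma_k^2\ge c/(k+1)$, a contradiction.

(ii) By (i), the weight is interior at arbitrarily large indices. At such an index, Lemma 2.2 places $\tau$ in a fixed compact subset of $]0,2[$. Since $\eta(p^++\zeta e^+)=(m+\zeta s')/N$, equations (9), (10) and (12) give

$$\phi(\zeta)=A\zeta+\frac{mX}N-Y,\qquad A=1-B+\frac{s'X}N=1-(1-\tau)\frac{\|p\|^2}N+o(1).$$

Thus $c\le A\le C$. As $|s|\|p\|\le N$, we also have $|\phi(0)|\le C\|p\|$. The new weight is therefore interior, and

$$\|g^{k+1}\|\le C\|p^k\|.\tag{22}$$

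By induction, all of this holds for every large $k$. From $\phi(s^+)=0$ we obtain

$$A\langle g^+,h\rangle=A(m+s^+s')=(1-B)m+s'Y.\tag{23}$$

This time put $\xi_k=\sigma_k/\|p^k\|$. If $\xi_{k-1}$ and $\xi_k$ are below a small constant, then $\|p^{k-1}\|\le2\|p^k\|$. By (22), both $\|g^k\|$ and $\|g^{k+1}\|$ are then at most $C\|p^k\|$. By (10), (12) and (23), $\langle g^{k+1},g^k\rangle\ge c\|p^k\|^2$, so $\sin\psi_k$ is bounded away from $1$. Hence, for all large $k$,

$$\sin\psi_k\le1-c+C(\xi_{k-1}+\xi_k).$$

Let $r_k=\|p^k\|\|d^k\|/\|g^k\|^2$. Lemma 2.1(i) gives $r_k\ge1$ and $1/r_k\le C\xi_k$. Since $\|p^{k+1}\|\le(1+C\xi_k)\|p^k\|$, (21) yields

$$\frac{r_{k+1}}{r_k}\le\frac1{r_k}+(1+C\xi_k)\sin\psi_k\le1-c+C(\xi_{k-1}+\xi_k).$$

Taking logarithms and summing shows that the averages of $\xi_k$, and hence those of $\xi_k^2$, have a positive lower limit. By (8), $V^{k+1}\le(1-c\xi_k^2+o(1))V^k$, so $p^k\to0$ R-linearly. The conclusion follows from (7), (8) and (22).

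(iii) By (i), some cluster point is critical, so it is the unique minimizer of a convex combination of the criteria. This combination decreases along the run and is strongly convex. Hence the whole sequence converges to that point, which is Pareto optimal. If neither gradient vanishes there, (ii) applies. □

## 3 Line searches and comparison

We now apply the threshold to the B-MPRP directions. Besides (3), we consider the line searches of [8]. With $N=\|g^k\|^2$, the *exact* step solves $\max_i\langle g_i^{k+1},d^k\rangle=0$. The *Wolfe* conditions, with $0<c_1<c_2<1$, are

$$F_i(x^{k+1})\le F_i(x^k)-c_1t_kN\quad(i=1,2),\qquad\max_i\langle g_i^{k+1},d^k\rangle\ge-c_2N.$$

Call $x^*$ *stable* if the conclusion of Theorem 2.2 holds, and *unstable* if that of Theorem 2.3(i) holds. Extrema of $\vartheta_\rho$ are taken over the unit sphere of $T$.

**Corollary 3.1** *Let $\eta=1$, let the criteria be convex, and let $x^*$ be a regular compromise point.*

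*(i) With exact steps, $x^*$ is stable if $\min\vartheta_0>1/2$ and unstable if $\max\vartheta_0<1/2$.*

*(ii) If $(1-c_2)\min\vartheta_0>1/2$, then $x^*$ is stable for all Wolfe steps. If $(1-c_2)\max\vartheta_0<1/2$ and (N) holds, it is unstable for the shortest Wolfe steps.*

*(iii) With the steps (3), $x^*$ is stable if $\min\vartheta_\rho>1/2$. If (N) holds and $4\kappa<\min_i\kappa_i+2\rho$ on the unit sphere of $T$, then the conclusion of Theorem 2.3(ii) holds.*

*(iv) If $\max\vartheta_0<1/4$, then $x^*$ is unstable for every line search that increases neither criterion and keeps $\tau_k$ uniformly bounded away from zero.*

**Proof** None of these steps increases a criterion. Along $d/\|d\|$, the convex function $\lambda^*F_1+(1-\lambda^*)F_2$ has initial slope $o(1)$. By Lemma 2.1(i), its second derivative is at least $c$ on an interval of fixed length. Hence $\sigma=o(1)$, and Taylor expansions apply.

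For an interior weight, both initial slopes equal $-N$. With $v=Pd/\|Pd\|$, we get

$$\max_i\langle g_i^+,d\rangle=N\Big(\frac{\tau}{\vartheta_0(v)+o(1)}-1\Big),\qquad\max_i\,(F_i^+-F_i)=tN\Big(\frac{\tau}{2\vartheta_0(v)+o(1)}-1\Big).$$

Up to $o(1)$, it follows that:

- the exact step has $\tau=\vartheta_0(v)$;
- Wolfe steps have $(1-c_2)\vartheta_0(v)\le\tau\le2(1-c_1)\vartheta_0(v)$, and the shortest attains the lower bound;
- any step that increases neither criterion has $\tau\le2\vartheta_0(v)$.

If $\max\vartheta_0<1$, then $\kappa_1\ne\kappa_2$ on the whole sphere, so (N) is automatic. Theorems 2.2 and 2.3 now give (i), (ii) and (iv).

The first part of (iii) follows from Lemma 2.2 and Theorem 2.2 with $\bar t=1$. For the second part, Lemma 2.2 and (13) give, for every value of the weight,

$$c\le\tau\le\frac{2\kappa(v)}{\min_i\kappa_i(v)+2\rho}+o(1).$$

So Theorem 2.3(ii) applies. □

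When $n=2$, the function $\vartheta_0$ is constant, and (i) decides every case except equality.

**Example.** Let $z_1\ne z_2$, $\nu>1$, and

$$F_1(x)=\tfrac\nu2\|x-z_1\|^2,\qquad F_2(x)=\tfrac12\|x-z_2\|^2.$$

Every point of the open Pareto segment $]z_1,z_2[$ is a regular compromise point, and every unit vector of $T$ satisfies (N). By compactness, finitely many sets $\Omega_\varepsilon(v)$ cover all noncritical points near $x^*$. Thus Theorem 2.3 concerns *every* nearby noncritical starting point, in any dimension $n\ge2$.

Here $\vartheta_0=\lambda^*+(1-\lambda^*)/\nu$. With exact steps, the whole open segment is stable if $\nu\le2$. If $\nu>2$, it splits into a stable and an unstable part at

$$\lambda^*=\frac{\nu-2}{2(\nu-1)}.$$

Now take $\nu=2$ and the steps (3). Then $\vartheta_\rho=(1+\lambda^*)/(2+2\rho)$, so B-MPRP converges linearly near every point of the open segment with $\lambda^*>\rho$.

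Multiply both criteria by $\rho/4$. The Pareto set is unchanged, but now $4\kappa<2\rho$. From every noncritical point in some neighbourhood of $]z_1,z_2[$, B-MPRP converges to a noncritical point. By Theorem 2.4, the orthogonal scheme converges to a Pareto optimum of either problem from every starting point.

The rescaled problem satisfies (A1) and (A2), so it contradicts Theorem 2.1 of the March 2023 text [3], the version we examined. The proof of Lemma 2.1(ii) there bounds $\|g^k-g^{k-1}\|$ by $L\|x^k-x^{k-1}\|$. This omits the term $(\lambda_k-\lambda_{k-1})u^k$, which is the term governed by the threshold.

We have not decided the case $\tau=\eta/(1+\eta)$, nor the behaviour of the rule (3) between the two conditions of Corollary 3.1(iii). The comparison is theoretical, and we make no claim about numerical performance.
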